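# Shattering Documents at a Fixed Margin with Semantic Centroids in Word Mover's Distance Space

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Centroid classifiers under the regularized word mover's distance (RWMD) are trained to have a large margin, in the expectation that a large margin brings generalization. We ask how many training documents they need. Let each document have at most $k$ distinct words, let $\lambda$ be the regularization parameter, and put $\kappa=\min\{k,e^\lambda\}$. Consider $L\le e^\kappa$ categories, a vocabulary of $V\ge L^2\exp(\kappa^\varepsilon)$ words, and the worst cost matrix with entries in $[0,1]$. For large $\kappa$, we prove that the sample complexity lies between $L\kappa^{1-\varepsilon}\log V$ and $L\kappa^{1+\varepsilon}\log V$ at a margin depending only on $\varepsilon$. When $k\ge e^\lambda$, this holds at every margin in $[\varepsilon,1-\varepsilon]$, so even a nearly maximal margin does not lower the exponent. For the cosine cost, we construct $d$-dimensional embeddings on which two centroids, with $\lambda=\Theta(d)$, shatter $\exp(\Omega(d\log\log d/\log d))$ long documents at margin $1/16$. The proofs store labels in a locally decodable code and use the Sinkhorn plan to read and amplify them.

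## CCS CONCEPTS

• **Theory of computation → Sample complexity and generalization bounds**; *Error-correcting codes*.

## KEYWORDS

Regularized Word Mover's Distance; Semantic Centroid; Hypothesis Margin; Locally Decodable Code

**Table 1: Worst-case sample complexity at a fixed margin. Section 3.3 gives the full statements.**

| Cost | Regime | Margin | Documents needed |
|---|---|---|---|
| Entries in $[0,1]$ | $k\ge e^\lambda$, large $V$ | any fixed $\gamma\in(0,1)$ | $Le^{(1\pm\varepsilon)\lambda}\log V$ |
| Entries in $[0,1]$ | any $\lambda\le\infty$, large $V$ | $\gamma_0(\varepsilon)$ | $L\kappa^{1\pm\varepsilon}\log V$ |
| Cosine | $L=2$, $d=O(\lambda)$, $k\ge e^{\lambda/4}$, $V\le e^\lambda$ | $1/16$ | between $e^{\Omega(\lambda\log\log\lambda/\log\lambda)}$ and $e^{O(\lambda)}$ |
| Entries in $\{0,1\}$ | $L=2$, $\lambda=\infty$, $V\le k^2$ | any fixed $\gamma\in(0,1)$ | at least $e^{\Omega((\log k/\log\log k)^{1/3})}$ |

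## 1 INTRODUCTION

The word mover's distance (WMD) [12] can compare documents that share no words, but nearest neighbour search under it is slow. Li, Ouyang and Li [13] therefore keep one semantic centroid per category. Their classifier, RWMD-CC, learns the centroids by enlarging the hypothesis margin, which is the gap between the distances to the nearest wrong centroid and to the right one.

In Euclidean space this principle is well founded [5]. If two centroids separate points of the unit ball with margin $\gamma$, then $O(1/\gamma^2)$ examples suffice in every dimension. The guarantee in [13, Theorem 3.1] is of a different kind. It multiplies an unevaluated Rademacher complexity by $VL^{3/2}$, and it adds a term of order $L^{3/2}(\log V)/\lambda$ that more data cannot reduce. This leaves open whether a margin makes semantic centroids easy to learn, and what roles document length and regularization play.

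One might expect a fixed margin to be enough. Each word of a spread-out centroid has little influence on the transport cost, so a label cannot be stored in just a few words. Many labels would have to be spread over the same words, in a form that a single transport problem can decode.

We show that this is possible. The centroid stores a locally decodable code. A document links the code symbols into many parallel paths, and a parity along each path reveals the label. For a code with $Q$ queries, this controls only about a $1/Q$ fraction of the mass. We then route that mass through a chain whose links offer either a cheap move or an expensive move of high entropy. The two moves are tied in the regularized objective, but the RWMD reports only their cost. Reversing the small flow therefore changes the RWMD by almost the whole range of the cost.

Our contributions are the following.

- We determine the worst-case fixed-margin sample complexity up to a factor $\kappa^{\pm\varepsilon}$, for bounded costs and large vocabularies. The governing quantity is the effective length $\kappa=\min\{k,e^\lambda\}$.
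- For the cosine cost used in [13] and long documents, we prove a lower bound at margin $1/16$ that is nearly exponential in $\lambda$ and in the embedding dimension.
- For the unregularized WMD with $\{0,1\}$ costs, we prove a superpolylogarithmic lower bound at every margin below 1, on a vocabulary of polynomial size.

## 2 PRELIMINARIES

Logarithms are natural. We write $\mathrm{TV}$ for half the $\ell_1$ distance and $\mathrm{KL}$ for relative entropy. Pinsker's inequality states that $\mathrm{KL}\ge2\,\mathrm{TV}^2$.

### 2.1 Regularized Word Mover's Distance

Documents $x$ and centroids $\theta$ are probability vectors on a vocabulary of $V$ words with cost matrix $C$. Let $\Pi(x,\theta)$ be the set of their couplings, and define

$$F^\lambda(x,\theta)=\min_{\pi\in\Pi(x,\theta)}\ \langle\pi,C\rangle+\frac1\lambda\mathrm{KL}(\pi\,\|\,x\otimes\theta).\tag{1}$$

The relative entropy equals $H(x)+H(\theta)-H(\pi)$, so the minimizer $\pi_\lambda$ is the plan used in [6, 13]. The RWMD is its transport cost:

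$$W^\lambda(x,\theta)=\langle\pi_\lambda,C\rangle .$$

At $\lambda=\infty$, both $F^\lambda$ and $W^\lambda$ denote the WMD.

We use two standard facts [15]. First, for finite $\lambda$ there are vectors $f,g$ such that

$$\pi_\lambda(w,v)=x_w\theta_v\,e^{f_w+g_v-\lambda C(w,v)}.\tag{2}$$

Second,

$$F^\lambda(x,\theta)=\max_f\ \langle f,x\rangle+\langle f^*,\theta\rangle,\qquad f^*_v=-\frac1\lambda\log\sum_w x_we^{\lambda(f_w-C(w,v))},\tag{3}$$

where $f_v^*=\min_{w:\,x_w>0}(C(w,v)-f_w)$ if $\lambda=\infty$.

If $x$ has at most $k$ distinct words, the relative entropy in Eq.1 is at most $\log k$. Hence

$$W^\infty\le W^\lambda\le W^\infty+(\log k)/\lambda.\tag{4}$$

### 2.2 Locally Decodable Codes

We need a structured form of locally decodable code [10]. A *$Q$-layer parity code* encodes each message $s\in\{0,1\}^n$ as $Q$ tables $E^s_1,\dots,E^s_Q:G\to\Sigma$, where $G$ and $\Sigma$ are finite. For each index $i$ there must be permutations $\sigma_{i,q}$ of $G$ and maps $\varphi_{i,q}:\Sigma\to\{0,1\}$ such that

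$$\bigoplus_{q=1}^Q\varphi_{i,q}\big(E^s_q(\sigma_{i,q}z)\big)=s_i\qquad\text{for all }s\text{ and all }z\in G.\tag{5}$$

The next lemma recasts Reed–Muller codes and their derivative versions [4, 11, 22] in this form. Appendix A includes a proof.

**Lemma 2.1.** *Let $Q\ge2$ be a power of two and let $m\ge1$. There are $Q$-layer parity codes with $|G|=Q^m$ and either of the following sets of parameters:*

*(a) $n=\binom{Q-1+m}{m}\le Q^m$, $\Sigma=\{0,1\}$, and every $\varphi_{i,q}$ the identity;*

*(b) $n=Q^m$ and $2\le|\Sigma|\le Q^{4^m}$.*

## 3 SAMPLE COMPLEXITY OF RWMD-BASED CENTROID CLASSIFIERS

We define the learning problem, describe the construction, and then state the theorems.

### 3.1 Formulation

For centroids $\theta=(\theta_1,\dots,\theta_L)$, the hypothesis margin of a document $x$ with label $y$ is

$$\operatorname{mar}_\theta(x,y)=\min_{l\ne y}W^\lambda(x,\theta_l)-W^\lambda(x,\theta_y).$$

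This is the negative of the function $h$ in [13]. We omit their fixed importance weights, since positive weights act as a support-preserving bijection of the simplex.

Documents have at most $k$ distinct words, centroids are unrestricted, and $\kappa=\min\{k,e^\lambda\}$. A distribution of labelled documents is *$\gamma$-separable* if some $\theta$ has margin at least $\gamma$ almost surely.

The *sample complexity* $D_\gamma(C)$ is the least number of i.i.d. examples from which some learner attains expected error at most $1/5$ under every $\gamma$-separable distribution. The learner knows $C$ and may output any classifier. We write $D^*_\gamma$ for the maximum of $D_\gamma(C)$ over $C\in[0,1]^{V\times V}$.

A set of $n$ documents, each with two permitted labels, is *shattered at margin $\gamma$* if each of the $2^n$ labellings is realized with margin at least $\gamma$ by some centroids. In that case

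$$D_\gamma(C)>n/2.\tag{6}$$

Indeed, take the uniform distribution on these documents and a uniformly random labelling. After at most $n/2$ examples, the test document is unseen with probability at least $1/2$. Every learner therefore has average error at least $1/4$.

### 3.2 Encoding Labels in a Centroid

Fix a parity code, a finite $\lambda$, an integer $2\le M\le e^\lambda$, and $\delta\le1/4$ with $1/\delta$ an integer. Put

$$T=2Q/\delta,\qquad R=T-2Q,\qquad c=(\log M)/\lambda\le1 .$$

We build a document $x_i$ for every index $i$ and a centroid $\theta^s$ for every message $s$. Below, $1\le q\le Q$, $z\in G$, $b\in\{0,1\}$ and $1\le u\le M$.

**Centroids.** The centroid words are the *code words* $[q,z,b,\omega]$ with $\omega\in\Sigma$, and the *chain words* $[j,u]$ with $1\le j\le R$. The centroid $\theta^s$ puts mass $1/(T|G|)$ on each $[q,z,b,E^s_q(z)]$ and mass $1/(TM)$ on each chain word.

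**Documents.** Each document has its own copy of the words $(q,z,b)$ and $(j,u)$, where $0\le j\le R$. Its length is therefore

$$k_0=2Q|G|+(R+1)M .$$

The $M$ words $(j,\cdot)$ form *group $j$*. The masses are:

- $(1-\delta)/(T|G|)$ on each $(1,z,0)$, and $\delta/(T|G|)$ on each $(1,z,1)$;
- $1/(T|G|)$ on each $(q,z,b)$ with $q\ge2$;
- $1/(TM)$ on each $(j,u)$.

**Costs.** In document $x_i$, every centroid word has two *sides*, each of which is a single word or a group.

- For $[q,\sigma_{i,q}z,b,\omega]$, put $b'=b\oplus\varphi_{i,q}(\omega)$. The first side is the word $(q,z,b)$. The second side is the word $(q+1,z,b')$ if $q<Q$, and group $b'R$ if $q=Q$.
- For $[j,u]$, the sides are the word $(j-1,u)$ and group $j$.

A centroid word is *adjacent* to the words in its sides. Its cost is $0$ to a single-word side and $c$ to each word of a group side. Costs are symmetric, and unless stated otherwise all other pairs of distinct words have cost $1$.

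The code words act as a switch that sets the direction of a flow between groups $0$ and $R$. The chain turns that direction into a large cost.

**Lemma 3.1.** *Suppose that every non-adjacent pair of a document word and a centroid word has cost in $[\beta,2]$, where $\beta>0$, and that*

$$k_0\,e^{-\beta\lambda}\,\delta^{-T}\le\delta^2.\tag{7}$$

*Then $|W^\lambda(x_i,\theta^s)-c\,s_i|\le4\delta$ for all $i$ and $s$.*

Let $\bar s$ be the complement of $s$. By the lemma, the pairs $(\theta^s,\theta^{\bar s})$ shatter $x_1,\dots,x_n$ at margin $c-8\delta$.

### 3.3 Generalization Error at a Fixed Margin

The upper bound holds for every vocabulary.

**Theorem 3.2.** *Let $C\in[0,1]^{V\times V}$, $\lambda\in(0,\infty]$ and $\gamma,\rho,\tau\in(0,1)$. Let $\mathbb P_S$ be the empirical distribution of $D$ i.i.d. examples from $\mathbb P$. With probability at least $1-\tau$, all centroids $\theta$ satisfy*

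$$\mathbb P(\operatorname{mar}_\theta\le0)\le2\,\mathbb P_S(\operatorname{mar}_\theta<\gamma)+3\rho+\frac AD\left(\frac{L\,(\kappa+\log\frac L\rho)\log^2(e\kappa)\log V}{\gamma^6}+\log\frac1\tau\right),$$

*where $A$ is an absolute constant.*

Our main theorem shows that no learner can improve the exponent of $\kappa$.

**Theorem 3.3.** *For every $\varepsilon\in(0,1)$ there are $\gamma_0\in(0,\varepsilon]$ and $\kappa_0$ with the following property. Let $\lambda\in(0,\infty]$, $\kappa\ge\kappa_0$, $2\le L\le e^\kappa$ and $V\ge L^2\exp(\kappa^\varepsilon)$. If*

$$\gamma_0\le\gamma\le\max\Big\{\gamma_0,\ \frac{\log\kappa}{\lambda}-\varepsilon\Big\},$$

*then*

$$L\,\kappa^{1-\varepsilon}\log V\ \le\ D^*_\gamma\ \le\ L\,\kappa^{1+\varepsilon}\log V .$$

*In particular, if $k\ge e^\lambda$, these bounds hold with $\kappa=e^\lambda$ for every $\gamma\in[\varepsilon,1-\varepsilon]$.*

**Remark.** No margin can exceed 1, so the last statement covers essentially all margins. As $\lambda$ grows, the sample complexity at a small fixed margin rises like $e^\lambda$ until it saturates near $k$. For extremely short texts, $\kappa$ is thus small because the texts are short.

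The lower bound transfers to metrics. Replacing each off-diagonal cost $C$ by $(1+C)/2$ gives a metric on which the same documents are shattered, with $\lambda$ doubled and the margin halved.

The next theorem concerns the cosine cost and a much smaller vocabulary.

**Theorem 3.4.** *For all sufficiently large $\lambda$, there is a vocabulary of $V\le e^\lambda$ unit vectors in dimension $d=O(\lambda)$ with the following property. Under the cost $C(w,v)=1-\cos(w,v)$ and the distance $W^\lambda$, two centroids shatter*

$$\exp\!\big(\Omega(\lambda\log\log\lambda/\log\lambda)\big)$$

*documents at margin $1/16$. Each document has at most $e^{\lambda/4}$ distinct words.*

**Remark.** Theorem 3.2, applied to $C/2$ and $2\lambda$, gives $D_{1/16}(C)\le e^{O(\lambda)}$ for every cosine vocabulary of this size. The logarithm of the worst-case sample complexity is therefore determined up to a factor $O(\log\lambda/\log\log\lambda)$. Taking $\lambda=\Theta(d)$ gives a bound nearly exponential in $d$.

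Without regularization the chain is unavailable, but tensor powers give a weaker form of amplification.

**Theorem 3.5.** *For every $\gamma\in(0,1)$ there is $a_\gamma>0$ such that the following holds for all sufficiently large $k$. For some $\{0,1\}$-valued cost on at most $k^2$ words, two centroids under $W^\infty$ shatter at least $\exp(a_\gamma(\log k/\log\log k)^{1/3})$ documents of at most $k$ distinct words at margin $\gamma$.*

## 4 RELATED WORK

Two lines of research are closest to ours.

### 4.1 Learning with Transport Distances

The closest earlier result is Theorem 3.1 of [13], which adapts the analysis of Frogner et al. [9]. It concerns the surrogate training loss and has no accompanying lower bound. Luise et al. [14] study the difference between $W^\lambda$ and $F^\lambda$, on which our chain depends.

For barycenters, Braverman et al. [2] obtain coresets of size $\tilde O(dk/\varepsilon^2)$ for $k$-point measures in $\mathbb R^d$. Portales et al. [16] prove an $O(\sqrt{N/n})$ error bound for $N$-point barycenters from $n$ samples per input measure. Dimension-free sampling rates for entropic transport appear in [18, 20]. We take from Stromme [20] the idea of controlling sampling error by the second moment of the plan's density. The step from sampling to a margin bound follows Schapire et al. [19].

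Stability estimates for entropic plans are given in [7, 8]. Our chain works in the opposite direction, making the plan very sensitive to a small flow.

### 4.2 Codes and Uniform Convergence

Briët, Dvir and Gopi [3] relate locally decodable codes to slow uniform convergence of smooth functions. Our codes come from private information retrieval [4, 22] and multiplicity codes [11]. Representing a parity by two strands that may cross is familiar from the streaming lower bounds of Verbin and Yu [21]. The tensor argument is in the spirit of parallel repetition [17]. To our knowledge, the fixed-margin lower bounds of Section 3.3 are new.

Without amplification, a fixed margin in our construction requires a constant number of queries. The recent three-query binary codes of Ball, Podolskii and Prior [1] guarantee only $\exp(\exp(\Omega(\sqrt{\log\log k})))$ message bits at length $k$. Theorems 3.4 and 3.5 store far more.

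## 5 CONCLUSION

For worst-case bounded costs and large vocabularies, learning semantic centroids at a fixed margin takes $L\min\{k,e^\lambda\}^{1\pm\varepsilon}\log V$ documents. When $k\ge e^\lambda$, even a nearly maximal margin leaves this exponent unchanged.

The sharp exponent is proved only for $V\ge L^2\exp(\kappa^\varepsilon)$. For the cosine cost, we do not know whether the lower bound can be raised to $e^{\Omega(\lambda)}$. All our lower bounds are asymptotic worst-case statements, and they make no claim about natural corpora.

## A LOWER BOUNDS

We first verify the codes and the construction, and then prove Theorems 3.3–3.5.

**Proof of Lemma 2.1.** Write $\mathbb F_Q=\{\alpha_1,\dots,\alpha_Q\}$ and $G=\mathbb F_Q^m$. Let $r=1$ in (a) and $r=m$ in (b).

The functions on $G$ given by polynomials of degree at most $rQ-1$ form a space of dimension $n$. In (a), this holds because the monomials have individual degrees below $Q$ and are therefore independent. In (b), all functions occur, because $m(Q-1)\le mQ-1$. Hence there are points $v_1,\dots,v_n$ such that every $s$ has a polynomial $h$ of degree at most $rQ-1$ with $h(v_i)=s_i$ for all $i$.

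Let $P(X,Z)=X^{rQ-1}h(Z/X)$ be the homogenization of $h$. For every $z$, the polynomial $g(X)=P(X,z+Xv_i)$ has degree below $rQ$. Its coefficient of $X^{rQ-1}$ is $P(1,v_i)=s_i$. Put $\sigma_{i,q}z=z+\alpha_qv_i$, and fix an additive map $\psi:\mathbb F_Q\to\mathbb F_2$ with $\psi(1)=1$.

For (a), the sum $\sum_q\alpha_q^j$ is $0$ for $0\le j<Q-1$ and $1$ for $j=Q-1$. Thus $\sum_qg(\alpha_q)=s_i$, and $E^s_q(z)=\psi(P(\alpha_q,z))$ satisfies Eq.5.

For (b), let $E^s_q(z)$ consist of the terms of degree below $m$ in $P(\alpha_q+X,z+Z)$. There are $\binom{2m}{m+1}\le4^m$ coefficients. Substituting $Z=Xv_i$ in $E^s_q(\sigma_{i,q}z)$ gives $g(\alpha_q+X)\bmod X^m$. By the Chinese remainder theorem, these $Q$ residues determine $g$ linearly. So $s_i$ is a sum of $Q$ fixed linear functionals, one of each residue. Applying $\psi$ gives Eq.5. □

For fixed $i$ and $s$, define the partial parities

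$$b_q(z)=\bigoplus_{q'<q}\varphi_{i,q'}\big(E^s_{q'}(\sigma_{i,q'}z)\big).$$

They satisfy $b_1(z)=0$ and $b_{Q+1}(z)=s_i$.

**Proof of Lemma 3.1.** We construct an explicit coupling and show that $\pi_\lambda$ is close to it.

*The coupling.* Give each word of $x_i$ a level in $\{0,\dots,T\}$:

$$p(q,z,b)=\begin{cases}q-1&\text{if }b=b_q(z),\\ T-q+1&\text{otherwise},\end{cases}\qquad p(j,u)=\begin{cases}Q+j&\text{if }s_i=0,\\ Q+R-j&\text{if }s_i=1.\end{cases}$$

Group $s_iR$ has level $Q$, and group $(1-s_i)R$ has level $Q+R=T-Q$. Since $b_{Q+1}(z)=s_i$, every word in the support of $\theta^s$ has its two sides on consecutive levels.

Let $\pi^0$ send a fraction $1-\delta$ of each centroid word to its side of lower level, and a fraction $\delta$ to its other side. Within a group, the mass is split evenly.

The centroid words between any two consecutive levels have total mass $1/T$, and they feed the words of each of these levels evenly. So level $0$ receives $(1-\delta)/T$, level $T$ receives $\delta/T$, and every other level receives $1/T$. These are the masses of $x_i$, so $\pi^0\in\Pi(x_i,\theta^s)$.

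*Its cost.* The code words send total mass $1/T$ to group sides. The chain words have total mass $R/T=1-\delta$. They send a fraction $\delta$ of it to group sides if $s_i=0$, and a fraction $1-\delta$ if $s_i=1$. Therefore

$$|\langle\pi^0,C\rangle-c\,s_i|\le2\delta.\tag{8}$$

*Comparison with $\pi_\lambda$.* Put $a_p=(\delta/(1-\delta))^p$. For a centroid word $v$ with sides on levels $p$ and $p+1$, put $Z_v=a_p+a_{p+1}$. On the product of the two supports, define

$$\nu(w,v)=\theta^s_v\,a_{p(w)}\,e^{-\lambda C(w,v)}/Z_v .$$

Since $e^{-\lambda c}=1/M$, we have $\nu=\pi^0$ on adjacent pairs. Since $a_p\le1$ and $Z_v\ge\delta^T$, Eq.7 shows that the other pairs have total $\nu$-mass at most $\delta^2$. Let $\bar\nu$ be $\nu$ normalized to mass 1. Then $\mathrm{TV}(\pi^0,\bar\nu)\le\delta^2$.

On $\Pi(x_i,\theta^s)$, the function $\sum\pi\log(\pi/\nu)$ differs by a constant from $\lambda$ times the objective in Eq.1. It vanishes at $\pi^0$, so it is nonpositive at $\pi_\lambda$. Hence $\mathrm{KL}(\pi_\lambda\|\bar\nu)\le\log(1+\delta^2)\le\delta^2$. Pinsker's inequality gives

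$$\mathrm{TV}(\pi_\lambda,\pi^0)\le\delta/\sqrt2+\delta^2\le\delta .$$

Costs lie in $[0,2]$, so the two plans differ in cost by at most $2\delta$. Combining this with Eq.8 proves the lemma. □

For large $\lambda$ we use a *chain-free construction*. Delete the chain words and the groups, and let the second side in layer $Q$ be a new single word $(Q+1,z,b')$. Let $\theta^s$ be uniform on its $2Q|G|$ code words. Let $x_i$ be uniform on the $2Q|G|$ words $(q,z,b)$ with $1\le q\le Q+1$, omitting all $(1,z,1)$ and $(Q+1,z,0)$. Adjacent pairs cost $0$, and other pairs of distinct words cost $1$.

**Lemma A.1.** *In the chain-free construction, $W^\infty(x_i,\theta^s)=0$ if $s_i=0$. If $s_i=1$, there is a set $U$ of centroid words whose set $N(U)$ of adjacent words satisfies*

$$\theta^s(U)=\tfrac12,\qquad x_i(N(U))=\tfrac12-\tfrac1{2Q}.$$

*In that case $W^\infty(x_i,\theta^s)\ge1/(2Q)$.*

**Proof.** Let $U$ consist of the words $[q,\sigma_{i,q}z,b,\omega]$ in the support of $\theta^s$ with $b\ne b_q(z)$.

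If $s_i=0$, send the words of $U$ to their second sides and all other words to their first sides. This is a perfect matching of cost zero.

If $s_i=1$, then for each $z$ the $Q$ words of $U$ form a path from $(1,z,1)$ to $(Q+1,z,0)$. Both endpoints are omitted, so only $Q-1$ adjacent words remain. Every coupling puts mass at least $\theta^s(U)-x_i(N(U))$ on pairs of cost 1. □

**Proof of Theorem 3.3.** Throughout, $\kappa$ is sufficiently large in terms of $\varepsilon$.

*The code.* Choose $\delta\le\varepsilon/9$ with $1/\delta$ an integer, and a power of two $Q$ with $Q^\delta\ge4$. Let $m$ be the largest integer with $Q^m\le\kappa^{1-\delta}$. The code of Lemma 2.1(b) then has $\log|\Sigma|\le\kappa^\delta\log Q$.

Store $B=\lfloor\kappa^{-2\delta}\log V\rfloor$ independent messages side by side. This gives a parity code with alphabet $\Sigma^B$ and

$$n=BQ^m\ge\frac{\kappa^{1-3\delta}\log V}{2Q},\qquad|\Sigma|^B\le V^{1/4}.$$

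*The vocabulary.* Put $M=\lceil\kappa^{1-\delta}\rceil$. Since $Q$ and $T$ depend only on $\varepsilon$, the documents in both constructions have $O_\varepsilon(\kappa^{1-\delta})\le\kappa\le k$ words. Each construction uses at most $2\kappa^2|\Sigma|^B$ words in total.

Take $\lfloor L/2\rfloor$ disjoint copies, each serving two categories, with cost 1 between copies. Because $L\le V^{1/2}$ and $\log V\ge\kappa^\varepsilon$, the copies use fewer than $V$ words. Pad the vocabulary with words at cost 1 from all others. If $L$ is odd, place the last centroid on a padding word.

A document is at distance 1 from every centroid outside its own copy, so taking copies preserves the margins obtained below. By Eq.6, shattering all $\lfloor L/2\rfloor n$ documents gives the lower bound $L\kappa^{1-\varepsilon}\log V$.

*Margin $(\log\kappa)/\lambda-\varepsilon$.* For finite $\lambda$, use the construction of Section 3.2 with $\beta=1$. Since $e^{-\lambda}\le1/\kappa$, the left side of Eq.7 is $O_\varepsilon(\kappa^{-\delta})$. So Lemma 3.1 applies, and the margin is at least

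$$c-8\delta\ge(\log\kappa)/\lambda-9\delta\ge(\log\kappa)/\lambda-\varepsilon .$$

*Margin $\gamma_0$.* Set $\gamma_0=\min\{\varepsilon,1/(8Q)\}$. If $\lambda\ge4Q\log\kappa$, use the chain-free construction. Lemma A.1 and Eq.4 give margin at least $1/(2Q)-1/(4Q)\ge\gamma_0$.

If $\lambda<4Q\log\kappa$, apply the bound at margin $(\log\kappa)/\lambda-\varepsilon$ just proved, with $\gamma_0$ in place of $\varepsilon$. Its hypotheses hold because $\gamma_0\le\varepsilon$. It gives margin at least $1/(4Q)-\gamma_0\ge\gamma_0$, and a lower bound at least as large as required.

*The upper bound.* Let the learner return any centroids with margin at least $\gamma$ on the whole sample. Apply Theorem 3.2 with $\rho=\tau=1/100$. Since $\log L\le\kappa$ and $\gamma\ge\gamma_0$, a sample of size $O_\varepsilon(L\kappa\log^2\kappa\log V)$ suffices. □

**Proof of Theorem 3.4.**

*Parameters.* Use Section 3.2 with $\lambda'=\lambda/4$ in place of $\lambda$, and with $\delta=1/32$ and $M=\lceil e^{\lambda'/2}\rceil$. Then $c\ge1/2$. Let $Q$ be the largest power of two not exceeding $\lambda'/1000$, and put $m=\lfloor\lambda'/(2\log Q)\rfloor$. The code of Lemma 2.1(a) has $|G|\le M$ and

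$$n\ge(Q/m)^m=\exp\!\big(\Omega(\lambda\log\log\lambda/\log\lambda)\big).$$

We have $k_0\le(T+1)M$ and $\delta^{-T}=32^{64Q}\le e^{0.222\lambda'}$. So Eq.7 holds for $\lambda'$ with $\beta=3/4$ once $\lambda$ is large. Moreover $k_0\le e^{\lambda/4}$ and $V\le(n+2)k_0\le e^\lambda$.

*Centroid words.* Take three mutually orthogonal spaces of dimension $O(\lambda)$. Use one for the code words, one for the chain words with $j$ even, and one for the chain words with $j$ odd. Give every centroid word $v$ a unit vector $e_v$ in its space, so that $|\langle e_v,e_{v'}\rangle|\le1/20$ for $v\ne v'$. Normalized random sign vectors achieve this, by Hoeffding's inequality and a union bound.

Add orthonormal vectors $g_0,\dots,g_R,g_*,g_{**}$, orthogonal to all three spaces. The total dimension is still $O(\lambda)$.

Embed $v$ as $(e_v+g_j)/\sqrt2$ if group $j$ is one of its sides, and as $(e_v+g_*)/\sqrt2$ if it has no group side. The index $j$ is the same for all documents, because every $\varphi_{i,q}$ is the identity.

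*Document words.* A document word $w$ is a single-word side of at most four centroid words. Let $e_w$ be the linear combination of their vectors $e_v$ that has inner product exactly 1 with each of them. If there are none, let $e_w=0$.

The off-diagonal entries in each row of their Gram matrix have absolute sum at most $3/20$. So the combination exists, and its coefficients are at most $5/4$ in absolute value. It follows that $\|e_w\|^2\le5$, and that $|\langle e_w,e_v\rangle|\le1/4$ for every other centroid word $v$. If $w$ lies in a group side of $v$, then $\langle e_w,e_v\rangle=0$, by the choice of the three spaces.

Embed $w$ as $(e_w+(1-c)g_j)/\sqrt8$ if it belongs to group $j$, and as $e_w/\sqrt8$ otherwise. Add a multiple of $g_{**}$ to make the norm 1.

*The margin.* Between document words and centroid words, the cosine cost is now $3/4+C'/4$. Here $C'$ equals $0$ on single-word sides, equals $c$ on group sides, and lies in $[3/4,5/4]$ on non-adjacent pairs. The plan for the cosine cost at $\lambda$ is therefore the plan for $C'$ at $\lambda'$. Lemma 3.1 gives margin at least $(c-8\delta)/4\ge1/16$. □

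**Proof of Theorem 3.5.** Use the chain-free construction with the code of Lemma 2.1(a) and $m=Q$. Then $n\ge2^{Q-1}$. Each document has $k_1=2Q^{Q+1}$ words, and there are $2k_1$ centroid words.

Let $t=\lceil8Q^2\log(2/(1-\gamma))\rceil$. Replace the documents by $x_i^{\otimes t}$ and the centroids by $(\theta^s)^{\otimes t}$. A document tuple and a centroid tuple have cost 0 if they are adjacent in every coordinate, and cost 1 otherwise.

If $s_i=0$, the product of zero-cost couplings has cost zero.

If $s_i=1$, take $U$ from Lemma A.1. Let $U_t$ be the set of tuples with at least $(\frac12-\frac1{4Q})t$ coordinates in $U$. Any document tuple at cost 0 from $U_t$ has at least that many coordinates in $N(U)$. By Hoeffding's inequality, $U_t$ has centroid mass at least $1-e^{-t/(8Q^2)}$, while these document tuples have mass at most $e^{-t/(8Q^2)}$. The distance is therefore at least $1-2e^{-t/(8Q^2)}\ge\gamma$.

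So the centroids for $s$ and $\bar s$ shatter the $n$ documents at margin $\gamma$. Choose the largest power of two $Q$ with $(2k_1)^t\le k$. Since $t\log(2k_1)=O_\gamma(Q^3\log Q)$, we get $Q=\Omega_\gamma((\log k/\log\log k)^{1/3})$. The vocabulary has at most $(n+1)k\le k^2$ words. □

## B UPPER BOUND

In this appendix, costs lie in $[0,1]$ and $x$ has at most $k$ distinct words. We write $\hat\theta$ for the empirical distribution of $N$ independent words drawn from a centroid $\theta$.

**Lemma B.1.** *For $\lambda\in(0,\infty]$ and $t>0$,*

$$\Pr\Big(|F^\lambda(x,\hat\theta)-F^\lambda(x,\theta)|>\tfrac12\sqrt{\kappa/N}+t\Big)\le2e^{-2Nt^2}.$$

**Proof.** The vector $f^*$ in Eq.3 does not depend on $\theta$, and its entries differ by at most 1. Hence $F^\lambda$ is convex and 1-Lipschitz in total variation as a function of $\theta$. By symmetry, the same holds in $x$. By McDiarmid's inequality, it suffices to prove

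$$0\le\mathbb EF^\lambda(x,\hat\theta)-F^\lambda(x,\theta)\le\tfrac12\sqrt{\kappa/N}.$$

The left inequality is Jensen's.

For the right inequality, write an optimal plan as $\pi(w,v)=\theta_v\,p(w|v)$. Let $\hat\pi(w,v)=\hat\theta_v\,p(w|v)$, and let $\hat x$ be its first marginal. Since $\mathrm{KL}(\hat\pi\|\hat x\otimes\hat\theta)\le\mathrm{KL}(\hat\pi\|x\otimes\hat\theta)$, we have

$$F^\lambda(x,\hat\theta)\le\mathrm{TV}(x,\hat x)+\sum_v\hat\theta_v\Big(\sum_wp(w|v)C(w,v)+\frac1\lambda\mathrm{KL}\big(p(\cdot|v)\,\|\,x\big)\Big).$$

The last sum has expectation $F^\lambda(x,\theta)$. Bounding the variance of each $\hat x_w$ and applying Cauchy–Schwarz gives

$$\mathbb E\,\mathrm{TV}(x,\hat x)\le\tfrac12\sqrt{\chi/N},\qquad\chi=\sum_{w,v}\pi(w,v)\frac{p(w|v)}{x_w},$$

where $w$ ranges over the support of $x$.

Since $p(w|v)\le1$, we have $\chi\le k$. For finite $\lambda$, Eq.2 also gives

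$$\frac{p(w|v)}{x_w}\le\frac{e^\lambda e^{f_w}}{\sum_{w'}x_{w'}e^{f_{w'}}}.$$

Summing against $\pi$ yields $\chi\le e^\lambda$. Thus $\chi\le\kappa$. □

**Lemma B.2.** *For finite $\lambda$ and $h>0$, put $\Delta_h=((\lambda+h)F^{\lambda+h}-\lambda F^\lambda)/h$. Then $\Delta_h\le W^\lambda\le\Delta_h+h/4$.*

**Proof.** Substituting each of $\pi_\lambda$ and $\pi_{\lambda+h}$ into the other's objective gives $W^{\lambda+h}\le\Delta_h\le W^\lambda$.

By Eq.2, $\log(\pi_\lambda/\pi_{\lambda+h})$ equals $hC$ plus a function of $w$ and a function of $v$. The two plans have the same marginals, so

$$h\,(W^\lambda-W^{\lambda+h})=\mathrm{KL}(\pi_\lambda\|\pi_{\lambda+h})+\mathrm{KL}(\pi_{\lambda+h}\|\pi_\lambda)\ge4\,(W^\lambda-W^{\lambda+h})^2 .$$

The last step is Pinsker's inequality. Hence $W^\lambda-W^{\lambda+h}\le h/4$. □

**Proof of Theorem 3.2.** Put $\eta=2^{-10}\gamma^3/\log(e\kappa)$ and $N=\lceil A'(\kappa+\log(L/\rho))/\eta^2\rceil$, where $A'$ is a large absolute constant. We claim that for each document and centroid,

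$$|W^\lambda(x,\hat\theta)-W^\lambda(x,\theta)|<\gamma/4\quad\text{with probability at least }1-\rho/L.\tag{9}$$

Suppose first that $\lambda\ge16(\log k)/\gamma$. Then $\kappa=k$. With the required probability, Lemma B.1 shows that sampling changes $W^\infty$ by at most $\eta$. By Eq.4, it changes $W^\lambda$ by at most $\eta+\gamma/16<\gamma/4$.

Otherwise $\lambda+1\le16\log(e\kappa)/\gamma$. Take $h=\gamma/4$, and note that $\min\{k,e^{\lambda+h}\}\le e\kappa$. With the required probability, Lemma B.1 shows that $F^\lambda$ and $F^{\lambda+h}$ both change by at most $\eta$. By Lemma B.2, $W^\lambda$ then changes by at most

$$h/4+2(\lambda+1)\eta/h\le3\gamma/16 .$$

This proves Eq.9.

Now sample all $L$ centroids, and let $\hat\theta$ denote the resulting tuple. For any fixed labelled document, the margin changes by less than $\gamma/2$ with probability at least $1-\rho$. Let $B_{\hat\theta}$ be the event $\{\operatorname{mar}_{\hat\theta}\le\gamma/2\}$. Then

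$$\mathbb P(\operatorname{mar}_\theta\le0)\le\mathbb E_{\hat\theta}\,\mathbb P(B_{\hat\theta})+\rho,\qquad\mathbb E_{\hat\theta}\,\mathbb P_S(B_{\hat\theta})\le\mathbb P_S(\operatorname{mar}_\theta<\gamma)+\rho.\tag{10}$$

There are at most $V^{LN}$ possible tuples $\hat\theta$. By the multiplicative Chernoff bound and a union bound, with probability at least $1-\tau$ all of them satisfy

$$\mathbb P(B_{\hat\theta})\le2\,\mathbb P_S(B_{\hat\theta})+\frac{8\,(LN\log V+\log(1/\tau))}{D}.$$

Averaging over $\hat\theta$ and applying Eq.10 completes the proof. □
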